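# The radius of convergence of the Lagrange–Newton method for control problems with linear state equation: gain, horizon and mesh size

Claude

*Autonomous unpublished manuscript*

We study control problems with a linear state equation and convex control constraints, and their discretization by piecewise constant controls. Let $T\ge1$ be the horizon, $h\le1$ the mesh size, and $\Lambda\ge1$ a bound for the $L^2$-gain of the state equation. For fixed coefficient, smoothness and coercivity constants, the radius of convergence in $L^\infty$ is at least of order $\min\{T,\Lambda\}^{-1/4}\max\{\Lambda^{-1/2},h^{1/4}\}$. Time-varying examples attain this order when $T,\Lambda$ are large and $T\ge2\log\Lambda$. The bound is applied to a family of set point problems for time-invariant systems.

**Keywords:** Lagrange–Newton method, radius of convergence, two-norm discrepancy, long horizons, mesh independence.

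## 1. Introduction

In optimal control the cost is usually smooth in $L^\infty$, while its Hessian is coercive only in $L^2$. Despite this two-norm discrepancy, the Lagrange–Newton method for control constrained problems converges locally and quadratically in $L^\infty$ (Alt, Malanowski 1993, Dontchev, Hager, Poore, Yang 1995). Alt 1994 made this quantitative. His radius is at most $1/(3c_Qc_\ell)$, where $c_Q$ is the Lipschitz constant of the linearized solution map and $c_\ell$ measures the nonlinearity. For a linear state equation he expresses $c_Q$ through, among other data, the norm of the solution operator $L$. He also observes that the resulting bound varies in a Lipschitz manner under suitable discretizations.

We ask how the *actual* radius of convergence depends on $\|L\|$, on the horizon and on the mesh. For an unstable system $\|L\|$ grows exponentially with the horizon, so the powers that occur matter.

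For general operator equations, a radius inversely proportional to the stability constant cannot be improved (Traub, Woźniakowski 1979). Explicit radii for control problems have recently been given by Casas, Mateos 2025 for Tikhonov regularized problems with box constraints, and by Feng, Zhang 2026 for unconstrained nonlinear problems. Uniformity with respect to the mesh on a fixed horizon is the subject of Allgower, Böhmer, Potra, Rheinboldt 1986 and Dontchev, Hager, Veliov 2000.

Uniformity with respect to the horizon rests on exponential decay of sensitivity. For equality constrained problems this decay follows from controllability and coercivity (Na, Anitescu 2020), and it has been used to analyze SQP methods (Na, Anitescu, Kolar 2024). Xu, Anitescu 2018 admit control bounds, assuming controllability by the inactive controls. We know of no two-sided estimate of the actual radius in terms of gain, horizon and mesh size.

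In Section 2 we work under Alt's hypotheses, with all their constants bounded by one number $K$. For $T\ge1$, $0\le h\le1$ and $\Lambda\ge\max\{1,\|L\|\}$ we prove that the radius is at least

$$c(K)\,\min\{T,\Lambda\}^{-1/4}\,\max\{\Lambda^{-1/2},h^{1/4}\}. \tag{1.1}$$

Here $h=0$ stands for the continuous problem. The control set is an arbitrary closed convex set, and neither controllability nor strict complementarity is required. In particular, the radius is at least $c\Lambda^{-3/4}$ on every horizon. If the cost is a quadratic polynomial plus a function of the state alone, the last factor in (1.1) can be dropped.

Section 3 shows that both bounds are attained, up to constants, by scalar time-varying problems. This requires that $T,\Lambda$ are large, that $T\ge2\log\Lambda$, and that $T$ and $1/h$ (for $h>0$) are integers. For the continuous problem attaining (1.1), Alt's radius is at most a multiple of the *square* of the actual one. We also find a single problem whose radius decreases like $h^{1/4}$ under dyadic refinement until $h\approx\Lambda^{-2}$. Thus mesh independence may set in very late.

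Section 4 treats a fixed convex tracking cost for controllable time-invariant systems with one bounded input and at least two states. The radius is bounded below, uniformly in the horizon and the set point, if and only if the uncontrolled system is asymptotically stable. We obtain the exact order of decay when the spectral abscissa is zero, and the order up to a factor $T^{1/4}$ when it is positive.

Two of our tools are standard. The passage from an $L^2$-estimate to a pointwise one follows Hager 1990. Exponential weights were used for unconstrained optimality systems by Breiten, Pfeiffer 2020 and Grüne, Schaller, Schiela 2020. Here the weights act on feasible variations, which lets them pass through the control constraint.

**Notation:** $|\cdot|$ is the Euclidean norm or the induced matrix norm. The inner product of $L^2(0,T)$ is $(\cdot,\cdot)$, and $\|\cdot\|_p$ is the norm of $L^p(0,T)$. The indicator function of a set $E$ is $1_E$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

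## 2. A lower bound for the radius of convergence

Let $T\ge1$ and $0\le h\le1$. Put $\mathcal U_0=L^\infty(0,T;\mathbb R^m)$. For $h>0$ we require $T/h\in\mathbb N$ and let $\mathcal U_h$ consist of the functions that are constant on the cells $[ih,(i+1)h)$. With $U\subset\mathbb R^m$ nonempty, closed and convex, and $z=(u,x)$, we consider

$$(\mathrm O_h)\qquad \text{Min}\ \int_0^T f^0(z(t))\,dt\quad\text{subject to}\quad \dot x=A(t)x+B(t)u,\ \ x(0)=\xi,\ \ u\in\mathcal U_h,\ \ u(t)\in U.$$

Since the state equation is linear, multipliers do not enter the subproblems, and the method takes the following form.

(LNM): Given $z_k$, replace $f^0$ in $(\mathrm O_h)$ by its second-order Taylor polynomial at $z_k(t)$, and let $z_{k+1}$ be the solution of the resulting problem.

Let $\Phi(s,t)$ be the transition matrix of $A$, and let $Lg$ solve $\dot y=Ay+g$, $y(0)=0$. Put $Jv=(v,LBv)$. We assume that for some $K\ge1$:

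(C1) $\tilde z=(\tilde u,\tilde x)$ is a local solution of $(\mathrm O_h)$ in $L^\infty$, and $\|A\|_\infty,\|B\|_\infty\le K$.

(C2) $f^0$ is of class $C^2$, and $H(t)=\nabla^2f^0(\tilde z(t))$ satisfies $\|H\|_\infty\le K$. For a.a. $t$, $\nabla^2f^0$ has Lipschitz constant $K$ on the unit ball around $\tilde z(t)$.

(C3) $(HJv,Jv)\ge K^{-1}\|Jv\|_2^2$ for all $v\in\mathcal U_h$ with values in $U-U$.

(C4) $\langle H_{uu}(t)v,v\rangle\ge K^{-1}|v|^2$ for all $v\in U-U$ and a.a. $t$.

For $h=0$ these are Assumptions (B1)–(B4) of Alt 1994, with the state measured in $L^2$ in (C3). For any fixed problem the two versions are equivalent. In this section, $c$ and $C$ denote positive constants that depend on $K$ only.

The *radius of convergence* $R_h$ is the supremum of all $\rho$ such that, whenever $\|z_0-\tilde z\|_\infty\le\rho$, (LNM) generates a unique sequence and $\|z_k-\tilde z\|_\infty\to0$. The states and multipliers then converge in $W^{1,\infty}$ as well, by the state and adjoint equations.

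Let $\Lambda,\Gamma\ge1$ be numbers with

$$\|L\|_{L^2\to L^2}\le\Lambda,\qquad \|\Phi(\cdot,t)B(t)v\|_{L^2(t,T)}\le\Gamma|v|\quad\text{for all }v\in\mathbb R^m\text{ and a.a. }t.$$

We define

$$S=\min\{T,\Lambda\},\qquad N=\min\{\Gamma,h^{-1/2}\},\qquad \eta=(600K^3\Lambda)^{-1},$$

$$\omega_s(t)=e^{-\eta|t-s|},\qquad \|g\|_{\rm loc}=\sup_{0\le s\le T}\|\omega_sg\|_2 .$$

Since $\int\omega_s^2\le\min\{T,1/\eta\}$, we have

$$\|g\|_{\rm loc}\le C\sqrt S\,\|g\|_\infty. \tag{2.1}$$

LEMMA 2.1 *Suppose (C1) holds.*

(a) *If $\omega>0$ is Lipschitz and $|\dot\omega|\le\eta\omega$, then $\|\omega Lg\|_2\le2\Lambda\|\omega g\|_2$.*

(b) *$\|\omega_t^{-1}\Phi(\cdot,t)B(t)v\|_{L^2(t,T)}\le2\Gamma|v|$ for all $v$ and a.a. $t$.*

(c) *One may always take $\Gamma=2Ke^K\Lambda$.*

PROOF. For every Lipschitz function $\omega$ the product rule gives

$$\omega Lg=L(\omega g+\dot\omega Lg). \tag{2.2}$$

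Since $\eta\Lambda\le\frac12$, (a) follows. Let $y=\Phi(\cdot,t)B(t)v$ on $[t,T]$ and $y=0$ on $[0,t)$. Then $Y=\omega_t^{-1}y$ satisfies $Y=y+\eta LY$, which gives (b).

On $I=[t,t+1]\cap[0,T]$ we have $|y|\le Ke^K|v|$. Moreover $L(1_Iy)(s)=\min\{s-t,1\}\,y(s)$ for $s\ge t$. Hence $\|y\|_2\le(1+\Lambda)\|1_Iy\|_2$, which gives (c). ∎

The next lemma shows that perturbations decay on the time scale $\Lambda$, whatever the active set is.

LEMMA 2.2 *Suppose (C1)–(C4) hold. Let $\hat H$ be symmetric with $\|\hat H-H\|_\infty\le1/(2K)$, and let $r\in L^\infty$. Then*

$$(\nabla f^0(\tilde z)+r,\ z-\tilde z)+\tfrac12\big(\hat H(z-\tilde z),\ z-\tilde z\big) \tag{2.3}$$

*has a unique minimizer $z$ on the feasible set of $(\mathrm O_h)$. The difference $\zeta=z-\tilde z=(v,y)$ satisfies*

$$\|\omega_s\zeta\|_2\le4K\|\omega_sr\|_2\qquad\text{for all }s\in[0,T], \tag{2.4}$$

$$\|y\|_\infty\le C\|r\|_{\rm loc},\qquad \|\zeta\|_\infty\le C\big(\|r\|_\infty+N\|r\|_{\rm loc}\big). \tag{2.5}$$

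PROOF. We have $|\hat H|\le2K$, and (C3), (C4) hold for $\hat H$ with the constant $1/(2K)$. If $h=0$, we first admit controls in $L^2$. Condition (C3) and the first-order condition at $\tilde z$ extend to such controls by truncation. Then (2.3) is strongly convex on a closed convex subset of $L^2$, so it has a unique minimizer $z=(u,x)$. Its boundedness will follow from (2.5).

Let $\chi:[0,T]\to[0,1]$ be measurable, and constant on the cells if $h>0$. The controls $\tilde u+\chi v$ and $u-\chi v$ are feasible. We insert them into the variational inequalities for $\tilde z$ and $z$, respectively, and add. This gives

$$\big(\hat H\zeta+r,\ J(\chi v)\big)\le0. \tag{2.6}$$

Fix $s$, and put $\omega=\omega_s$ and $\mathcal E=\|\omega\zeta\|_2$. Let $\hat\omega=\omega$ if $h=0$. Otherwise let $\hat\omega$ take on each cell the value of $\omega$ at its left endpoint. For $j=1,2$ we have $\hat\omega^j=(1+\varepsilon_j)\omega^j$ with $|\varepsilon_j|\le4\eta$. By (2.2),

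$$LB(\hat\omega^jv)-\omega^jy=L\Big(\varepsilon_j\omega^jBv-\tfrac{d}{dt}(\omega^j)\,y\Big).$$

The argument of $L$ on the right is bounded pointwise by $5K\eta\,\omega^j|\zeta|$. Lemma 2.1(a), with the weight $\omega^{1-j}$, therefore yields

$$\omega^{1-j}J(\hat\omega^jv)=\omega\zeta+g_j,\qquad \|g_j\|_2\le(4+10K\Lambda)\eta\,\mathcal E\le\delta\mathcal E,\qquad \delta:=\frac1{40K^2}.$$

For $\chi=\hat\omega^2$, inequality (2.6) reads $(\hat H\omega\zeta+\omega r,\ \omega\zeta+g_2)\le0$. Hence

$$(\hat H\omega\zeta,\omega\zeta)\le2K\delta\,\mathcal E^2+(1+\delta)\|\omega r\|_2\,\mathcal E.$$

The set $U-U$ is convex and contains $0$, so $\hat\omega v$ takes its values in it. Applying (C3) to $J(\hat\omega v)=\omega\zeta+g_1$ gives

$$(\hat H\omega\zeta,\omega\zeta)\ge\Big[\frac{(1-\delta)^2}{2K}-2K(2\delta+\delta^2)\Big]\mathcal E^2 .$$

The two inequalities imply $0.3K^{-1}\mathcal E\le(1+\delta)\|\omega r\|_2$, and (2.4) follows.

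If $I\subset[0,T]$ is an interval of length one containing $t$, then

$$|y(t)|\le\int_I(|y|+|\dot y|)\le3K\|\zeta\|_{L^2(I)}\le C\|\omega_t\zeta\|_2 .$$

This proves the first part of (2.5). For the second part, write $\hat H\zeta+r=(G_u,G_x)$ and

$$p(t)=B(t)^{\mathsf T}\int_t^T\Phi(s,t)^{\mathsf T}G_x(s)\,ds .$$

Lemma 2.1(b) and (2.4) give $\|p\|_\infty\le2\Gamma\|G_x\|_{\rm loc}\le C\Gamma\|r\|_{\rm loc}$. Inequality (2.6) states that $\int\chi\langle G_u+p,v\rangle\,dt\le0$. Thus $\langle G_u+p,v\rangle\le0$ almost everywhere if $h=0$, and in the mean over each cell if $h>0$. In both cases (C4) implies

$$\frac1{2K}\|v\|_\infty\le2K\|y\|_\infty+\|r\|_\infty+\|p\|_\infty\le\|r\|_\infty+C\Gamma\|r\|_{\rm loc}.$$

For $h>0$ we also have $\|v\|_\infty\le Ch^{-1/2}\|v\|_{\rm loc}\le Ch^{-1/2}\|r\|_{\rm loc}$. This completes the proof of (2.5). ∎

THEOREM 2.3 *Suppose (C1)–(C4) hold.*

(a) *There is a constant $C$ such that, if $\varrho:=CN\sqrt S\,\|z_0-\tilde z\|_\infty^2<1$, then (LNM) generates a unique sequence and*

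$$\|z_k-\tilde z\|_\infty\le\varrho^{\,2^{k-1}},\qquad k\ge1 .$$

*Consequently,*

$$R_h\ge cS^{-1/4}N^{-1/2}\qquad\text{and}\qquad R_h\ge cS^{-1/4}\max\{\Lambda^{-1/2},h^{1/4}\}. \tag{2.7}$$

(b) *If $f^0$ is the sum of a quadratic polynomial in $(u,x)$ and a function of $x$, then $R_h\ge cS^{-1/4}$.*

PROOF. (a) Put $\zeta_k=z_k-\tilde z$, $\alpha_k=\|\zeta_k\|_\infty$ and $\gamma_k=\max\{\alpha_k,N\|\zeta_k\|_{\rm loc}\}$. Up to a constant, the cost of the subproblem at $z_k$ is (2.3) with

$$\hat H=\nabla^2f^0(z_k),\qquad r=\nabla f^0(z_k)-\hat H\zeta_k-\nabla f^0(\tilde z).$$

If $\alpha_k\le1/(2K^2)$, then Lemma 2.2 applies and $|r|\le\frac K2|\zeta_k|^2$. Hence $\|r\|_\infty$ and $N\|r\|_{\rm loc}$ are both at most $\frac K2\alpha_k\gamma_k$. By (2.4) and (2.5),

$$\gamma_{k+1}\le C_1\alpha_k\gamma_k, \tag{2.8}$$

where we may assume $C_1\ge2K^2$. By (2.1), $\gamma_0\le C_2N\sqrt S\,\alpha_0$ with $C_2\ge1$.

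Take $C=C_1^2C_2$. Then $\varrho<1$ implies $\alpha_0\le1/C_1$, and (2.8) gives $C_1\gamma_1\le\varrho$. As long as $C_1\gamma_k<1$, (2.8) applies and gives $C_1\gamma_{k+1}\le(C_1\gamma_k)^2$. The error estimate follows by induction, and with it the first bound in (2.7). The second bound follows from Lemma 2.1(c).

(b) The subproblems at $(u_k,x_k)$ and at $(\tilde u,x_k)$ coincide. With $y_k=x_k-\tilde x$ we thus have $|\hat H-H|\le K|y_k|$ and $|r|\le\frac K2|y_k|^2$. Put $\alpha_k=\|y_k\|_\infty$ and $\gamma_k=\max\{\alpha_k,\|y_k\|_{\rm loc}\}$. Then (2.4) and the first part of (2.5) give (2.8), and now $\gamma_0\le C_2\sqrt S\,\alpha_0$. As before, $\gamma_k\to0$ if $\alpha_0<cS^{-1/4}$. Finally, $\|\zeta_{k+1}\|_\infty\le CN\gamma_k^2$ by (2.5). ∎

REMARK. Estimates (2.1) and (2.5) give the stability constant $CN\sqrt S$ in $L^\infty$. The usual argument would produce its reciprocal as the radius. The improvement to a square root comes from (2.8), where the large factor $N\sqrt S$ enters only through $\gamma_0$.

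## 3. Problems attaining the lower bound

All our examples are built from the function $\theta$ given by

$$\theta(0)=\theta'(0)=0,\qquad \theta''(s)=1+4\operatorname{dist}(s,2\mathbb Z+1).$$

We have $1\le\theta''\le5$, and $\theta''$ is affine with slope $\pm4$ between consecutive integers. The function $\theta'(s)-3s$ is bounded. For $|s|\le1$,

$$\theta''(s)=5-4|s|,\qquad \theta'(s)-\theta''(s)s=2s|s| .$$

A sum of terms $\theta(\cdot)$ or $\frac12(\cdot)^2$, one for each component of $z$, satisfies (C2)–(C4) with $K=5$. For such costs all subproblems are strongly convex, so (LNM) is defined for every starting point.

Let $m=1$ and $U=[-1,1]$. Denote by $\operatorname{pr}$ the projection onto $U$, and by $\Pi$ the average over the cells (the identity if $h=0$). Suppose that $f^0=\theta(u)+\varphi(x)$ and that $u_k\in\mathcal U_h$ has values in $U$. The optimality condition of the subproblem is then

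$$u_{k+1}=\operatorname{pr}\Big(-\frac{2u_k|u_k|+\Pi p_{k+1}}{5-4|u_k|}\Big), \tag{3.1}$$

$$p_{k+1}(t)=B(t)^{\mathsf T}\int_t^T\Phi(s,t)^{\mathsf T}\big[\nabla\varphi(x_k)+\nabla^2\varphi(x_k)(x_{k+1}-x_k)\big](s)\,ds. \tag{3.2}$$

In particular, the iteration overshoots at the bounds:

$$|u_k(t)|=1\ \text{ and }\ |\Pi p_{k+1}(t)|\le1\quad\Longrightarrow\quad u_{k+1}(t)=-u_k(t). \tag{3.3}$$

We also need a bound for $L$ when $n=1$ and $A=-1$ on $[t_1,T]$. Put $\phi=\Phi(\cdot,0)$ and split the argument of $L$ at $t_1$. The Cauchy–Schwarz and Young inequalities give

$$\|L\|\le\|\phi\|_2\,\|1/\phi\|_{L^2(0,t_1)}+1. \tag{3.4}$$

THEOREM 3.1 *There are absolute constants $S_0$ and $C$ with the following property. Let $T\in\mathbb N$ and $\Lambda$ satisfy $T\ge2\log\Lambda$ and $S=\min\{T,\Lambda\}\ge S_0$. Let $h=0$ or $1/h\in\mathbb N$. Take $n=m=1$, $U=[-1,1]$ and $\xi=0$. For each cost below there are coefficients $A(\cdot),B(\cdot)$ such that $\|L\|\le\Lambda$, (C1)–(C4) hold with $K=5$ and $\tilde z=0$, and:*

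(a) *for $f^0=\theta(u)+\frac12x^2$, (LNM) fails to converge from a feasible point $z_0$ with*

$$\|z_0\|_\infty\le CS^{-1/4}\max\{\Lambda^{-1/2},h^{1/4}\};$$

(b) *for $f^0=\frac12u^2+\theta(x)$, (LNM) fails to converge from a constant point $z_0$ with $\|z_0\|_\infty\le CS^{-1/4}$.*

PROOF. (a) Put

$$\sigma=\lfloor S/10\rfloor,\qquad \tau=\big\lfloor\log\big(\Lambda/(3\sqrt\sigma)\big)\big\rfloor,\qquad M=e^\tau .$$

Then $\Lambda/(3e)\le M\sqrt\sigma\le\Lambda/3$, $M\ge\sqrt\sigma$, $\tau\ge1$ and $\tau+\sigma\le T$. Let $A=1$ on $[0,\tau)$, $A=0$ on $P=[\tau,\tau+\sigma)$, and $A=-1$ afterwards. We have $\|\phi\|_2^2\le2M^2\sigma$ and $\int_0^{\tau+\sigma}\phi^{-2}\le\frac32$. Hence (3.4) gives $\|L\|\le3M\sqrt\sigma\le\Lambda$.

Let $E=[0,\kappa)$, where $0<\kappa\le1$ and $E$ is a union of cells if $h>0$. Define

$$b=\tfrac12\min\{1,(M^2\sigma\kappa)^{-1/2}\},\qquad B=b\phi\,1_E+\frac1{2\sigma}1_P,\qquad D=bM\sigma .$$

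Then $b^2M^2\sigma\kappa\le\frac14$ and $D\asymp\sqrt S\min\{\Lambda,\kappa^{-1/2}\}$. For large $S_0$ we have $D\ge10^4$.

Put $\varepsilon=(120/D)^{1/2}<\frac14$. We start from $u_0=\varepsilon1_P$ and its state $x_0$. Since $|x_0|\le\varepsilon/2$, we have $\|z_0\|_\infty\le2\varepsilon$. By (3.1), every $u_k$ vanishes outside $E\cup P$.

Let $\beta_k=\|u_k\|_{L^\infty(P)}$ and $w_k=x_k/\phi$. For $k\ge1$,

$$w_k(t)=\int_0^t\frac{B}{\phi}\,u_k\,ds,\qquad |w_k|\le b\kappa+\frac{\beta_k}{2M},\qquad p_k(t)=\frac{B(t)}{\phi(t)}\int_t^T\phi^2w_k\,ds .$$

It follows that

$$|p_k|\le\tfrac12+D\beta_k\ \text{ on }E,\qquad |p_k|\le\frac1{4D}+\frac{\beta_k}2\ \text{ on }P. \tag{3.5}$$

If $\beta_k\le\frac14$, then (3.1) and (3.5) give $4\beta_{k+1}\le2\beta_k^2+\frac1{4D}+\frac12\beta_{k+1}$, that is,

$$\beta_{k+1}\le\tfrac47\beta_k^2+\frac1{14D}. \tag{3.6}$$

Thus $\beta_1\le69/D$, and $|p_1|\le\varepsilon^2$ on $P$. By (3.1), $u_1\le-\varepsilon^2/5$ on $P$. Hence $w_1\le b\kappa$ everywhere, and

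$$w_1(t)\le b\kappa-\frac{\varepsilon^2(t-\tau)}{10M\sigma}\qquad\text{for }t\in P .$$

On $E$ this yields

$$p_1\le2b^2M^2\sigma\kappa-\frac{D\varepsilon^2}{20}\le\tfrac12-6 .$$

By (3.1), $u_1=1$ on $E$.

Since $D\ge10^4$, induction in (3.6) gives $\beta_k\le1/(2D)$ for all $k\ge2$. By (3.5), $|p_k|\le1$ on $E$ for these $k$. Now (3.3) shows that $u_k=(-1)^{k-1}$ on $E$ for all $k\ge1$. Therefore

$$R_h\le2\varepsilon\le CS^{-1/4}\max\{\Lambda^{-1/2},\kappa^{1/4}\}. \tag{3.7}$$

It remains to choose $\kappa=h$ if $h>0$, and $\kappa=\Lambda^{-2}$ if $h=0$.

(b) Put $\sigma=S/10$. Let $A=0$ on $[0,\sigma)$ and $A=1$ on the next interval of length $\frac12\log\sigma$. Let $A=0$ on a subsequent interval $Q$ of length $16$, and $A=-1$ afterwards. Put $B=\sigma^{-1/2}1_{[0,1)}$ and $\psi=\phi/\sqrt\sigma$. Then

$$0<\psi\le1,\qquad \psi=1\text{ on }Q,\qquad \int_{[0,T]\setminus Q}\psi^2\le2 .$$

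For large $S_0$, (3.4) gives $\|L\|\le\sqrt{18\sigma}\sqrt{2\sigma}+1\le\Lambda$.

Let $z^\pm$ be the feasible points with $u^\pm=\pm1_{[0,1)}$ and $x^\pm(t)=\pm\min\{t,1\}\psi(t)$. Suppose $|x_k|\le1$. By the optimality condition, $z^-$ solves the subproblem at $z_k$ provided that

$$\int_t^T\psi\,\big(\theta''(x_k)x^-+2x_k|x_k|\big)\,ds\ge1\qquad\text{for }0\le t<1. \tag{3.8}$$

Take $z_0=(0,\varepsilon)$ with $\varepsilon^2=91/\sqrt\sigma\le1$. For $k=0$ the left side of (3.8) is at least $2\varepsilon^2(\sigma-1)/\sqrt\sigma-90\ge1$, so $z_1=z^-$.

For $x_k=x^+$ the integrand equals $1$ on $Q$ and is at least $-5\psi^2$ elsewhere. The left side of (3.8) is then at least $6$, so $z^+$ is mapped to $z^-$. By symmetry $z^-$ is mapped to $z^+$, and the iterates alternate forever. ∎

Thus both parts of Theorem 2.3 are sharp in the stated range. In particular, the exponent in the horizon-independent bound $R_0\ge c\Lambda^{-3/4}$ cannot be improved. Some restriction of the form $T\ge c\log\Lambda$ is unavoidable, because (C1) implies $\|L\|\le e^{KT}$.

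REMARK. Consider the problem in (a) with $h=0$. In its linearization at $\tilde z$, add the term $2\varepsilon^2\int_Pu\,dt$ to the cost. The computation of $u_1$, with $5$ in place of $5-4\varepsilon$, shows that the solution equals $1$ on $E$. The solution without control bounds therefore has a control of norm at least $1$, since otherwise the two solutions would coincide.

That unconstrained solution is linear in the perturbation, and it is feasible for small multiples of the perturbation. Hence Assumption (A5) of Alt 1994 can hold only with $c_Q\ge1/(2\varepsilon^2)$. On the other hand, $R_0\asymp\varepsilon$ by Theorems 2.3 and 3.1. Any radius of order $1/c_Q$ is therefore at most $CR_0^2$.

The dependence on the mesh can be realized by one problem.

COROLLARY 3.2 *Let $T$ and $\Lambda$ be as in Theorem 3.1. There is a problem with $n=m=\lceil2\log_2\Lambda\rceil+1$, $K=5$ and $\|L\|\le\Lambda$ such that, with absolute constants,*

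$$R_h\asymp S^{-1/4}\max\{\Lambda^{-1/2},h^{1/4}\}\qquad\text{for all }h\in\{0,1,\tfrac12,\tfrac14,\dots\}.$$

PROOF. Take the product of the problems in part (a) for $\kappa=2^{-j}$, $0\le j\le n-1$. The Hessian, $A$ and $B$ are diagonal, so $K=5$, $\|L\|\le\Lambda$, and (LNM) decouples. Given $h$, perturb only the factor with $\kappa=\max\{h,2^{-(n-1)}\}$. Then (3.7) gives the upper bound. The lower bound is (2.7), whose constant does not depend on the dimensions. ∎

## 4. Set point problems for time-invariant systems

In Section 3 the coefficient $B$ vanishes on long intervals. We now show that saturation of the control has a similar effect on controllable systems with constant data.

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^n$ be constant, with $n\ge2$ and $(A,B)$ controllable. For a set point $d\in\mathbb R^n$ we consider $(\mathrm O_0)$ with

$$U=[-1,1],\qquad \xi=0,\qquad f^0(u,x)=\theta(u)+\varphi(x),\qquad \varphi(x)=\sum_{i=1}^n\theta(x^i-d^i).$$

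This problem has a unique solution, and (C1)–(C4) hold with $K=\max\{5,|A|,|B|\}$. Let $R(T)$ be the infimum of $R_0$ over all $d$.

Denote by $\mu$ the largest real part of an eigenvalue of $A$. Let $\nu$ be the size of the largest Jordan block among the eigenvalues with real part $\mu$.

THEOREM 4.1 *For all sufficiently large $T$, and with constants depending only on $(A,B)$:*

(a) *if $\mu<0$, then $R(T)\ge c$;*

(b) *if $\mu=0$, then $R(T)\asymp T^{-\nu/2}$;*

(c) *if $\mu>0$, then $cT^{-1/4}\le R(T)\,\big(T^{\nu-1}e^{\mu T}\big)^{1/2}\le C$.*

PROOF. Put $g(t)=e^{tA}B$. The vectors $A^jB$, $0\le j<n$, span $\mathbb R^n$, and $e^{tA}A^jB=A^jg(t)$. Hence

$$|g(t)|\asymp|e^{tA}|\asymp(1+t)^{\nu-1}e^{\mu t},\qquad t\ge0 .$$

If $\mu<0$, then $\Lambda$ and $\Gamma$ can be chosen independently of $T$. If $\mu\ge0$, we use $S\le T$ and $\Gamma=\max\{1,\|g\|_2\}$. In all three cases the lower bound follows from the first inequality in (2.7).

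Now let $\mu\ge0$, and put

$$G=\int_0^{T-1}|g|\,dt,\qquad \varepsilon=(7n/G)^{1/2}.$$

Then $G\asymp T^\nu$ if $\mu=0$, and $G\asymp T^{\nu-1}e^{\mu T}$ if $\mu>0$. It suffices to prove $R(T)\le\varepsilon$ whenever $\varepsilon\le\frac12$.

*Choice of the set point.* By analyticity and controllability, $g$ spans $\mathbb R^n$ on every interval. Since $n\ge2$, the vectors $\int_0^{T-t}g$, $0\le t\le1$, do not lie in a one-dimensional subspace. Hence there is $q\in\mathbb R^n$ such that the analytic function

$$\Sigma(t)=\int_0^{T-t}\langle q,g(s)\rangle\,ds$$

takes both signs on $[0,1]$. We put $d=-Xq$ and let $X\to\infty$. Below, $O(1)$ denotes bounds that may depend on $A,B,T,q$, but not on $X$, $t$ or the iteration index.

All feasible states are $O(1)$, and $\theta'(s)-3s$ is bounded. Therefore

$$\tilde p(t):=\int_t^T\langle g(s-t),\nabla\varphi(\tilde x(s))\rangle\,ds=3X\Sigma(t)+O(1).$$

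For large $X$, $\tilde p$ has a zero $t_*\in(0,1)$. The optimal control $\tilde u=\operatorname{pr}\big((\theta')^{-1}(-\tilde p)\big)$ is continuous and vanishes at $t_*$.

*Choice of the starting point.* We take $u_0=\tilde u$. For iterates $x_k$ put

$$r_k=\nabla\varphi(x_k)-\nabla^2\varphi(x_k)(x_k-\tilde x)-\nabla\varphi(\tilde x),$$

so that $|r_k|\le2|x_k-\tilde x|^2$. Choose an index $i$ with $\int_{t_*}^T|g^i(s-t_*)|\,ds\ge G/n$.

For each $s$, move $\tilde x^i(s)-d^i$ by $\varepsilon$ towards the farther of its two neighbouring integers, and upwards in case of a tie. Since $\varepsilon\le\frac12$, the function $\theta''$ is affine along this step. Taking this as $x_0$ gives $|r_0^i(s)|=2\varepsilon^2$.

The product $g^i(s-t_*)r_0^i(s)$ has a fixed sign on a subset of $[t_*,T]$ that carries at least half of $\int_{t_*}^T|g^i(s-t_*)|\,ds$. We keep the perturbation on that set only. The integral in (4.1) below then has modulus at least $\varepsilon^2G/n=7$. After mollifying the perturbation, we obtain a Lipschitz function $x_0$ with $\|x_0-\tilde x\|_\infty\le\varepsilon$ and

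$$\Big|\int_{t_*}^T\langle g(s-t_*),r_0(s)\rangle\,ds\Big|\ge6.5. \tag{4.1}$$

*The iteration.* By (3.2),

$$p_{k+1}(t)-\tilde p(t)=\int_t^T\big\langle g(s-t),\ \nabla^2\varphi(x_k)(x_{k+1}-\tilde x)+r_k\big\rangle\,ds. \tag{4.2}$$

In particular $p_k=3X\Sigma+O(1)$ for all $k\ge1$. By (3.1), all these $u_k$ agree with $\tilde u=-\operatorname{sign}\Sigma$ outside a set $\{X|\Sigma|\le O(1)\}$. The measure of this set tends to zero, because $\Sigma$ has finitely many zeros in $[0,T]$. Hence

$$\sup_{k\ge1}\|x_k-\tilde x\|_\infty\to0\qquad\text{as }X\to\infty .$$

For large $X$, (4.1) and (4.2) now give

$$|p_1(t_*)|\ge6,\qquad \|p_k-\tilde p\|_\infty\le\tfrac12\quad\text{for all }k\ge2 .$$

By continuity there is an interval around $t_*$ on which $|\tilde p|\le\frac12$ and $\big|2\tilde u|\tilde u|+p_1\big|\ge5$. On this interval $|u_1|=1$ by (3.1), and $u_{k+1}=-u_k$ for all $k\ge1$ by (3.3). The sequence does not converge, so $R(T)\le\varepsilon$. ∎

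REMARK. For the harmonic oscillator $R(T)\asymp T^{-1/2}$, and for a chain of $n\ge2$ integrators $R(T)\asymp T^{-n/2}$. For $\mu>0$ we obtain $T^{-1}\log R(T)\to-\mu/2$, but we have not determined the exact power of $T$ in this case. The upper bounds in Theorem 4.1 use distant set points and starting points that need not satisfy the state equation. They do not exclude a horizon-independent radius for a fixed set point.
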